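# Hearsay and Subjective Games: A Sharp Condition for Maximin Lock-in in a Continuum of Inductive Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Matsushima (1997) showed that players who construct their payoff functions from their own recent and slightly noisy experience end up choosing maximin actions and perceiving a trivial game. This paper asks whether that remains true when players repeat one another's opinions. A continuum of players use a finite-state version of his learning procedure. From time to time a player replaces her opinion on one topic with that of a randomly drawn player. This hearsay favors neither correct nor popular opinions, and it leaves the distribution of opinions on each topic unchanged.

For a recurrent decision problem we attach an explicit index to every action that is not maximin. When inertia is positive and there is no experimentation, the action dies out for every rate of hearsay and every initial condition if and only if its index is at most one. If the index exceeds one and hearsay is frequent enough, its share in every steady state with experimentation stays bounded away from zero as experimentation vanishes.

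We then consider finite games with positive inertia and some randomizing opponents. At any fixed positive rate of hearsay, the long-run proportion of players who misperceive their payoff functions is at most of the order of the monitoring error. This holds if players experiment, however rarely, or if they start with correct opinions.

**JEL Classification Numbers:** C72, C73, D83.

**Keywords:** subjective game, inductive learning, hearsay, maximin action, inertia.

## 1. Introduction

This paper studies players who do not know their payoff functions, and who learn them partly from experience and partly from what other people say.

Our starting point is the theory of subjective games of Matsushima (1997). A player keeps an evaluation for each pair of an own action and a signal about the opponents' actions. She revises it only when she experiences that pair, and a bounded run of identical experiences overwrites it. She either maximizes her subjective expected payoff or repeats her last action out of inertia. Sooner or later, bad luck pushes all her evaluations of each non-maximin action below the maximin payoff. She abandons these actions and never corrects her mistake. If maximin actions are unique, the subjective game becomes *trivial*: each player has an action whose worst perceived payoff exceeds the best perceived payoff of every other action.

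In footnote 17, Matsushima suggests, without analyzing it, the case of a player who can hear other players' evaluations. We ask a specific question about this case. Can the mere repetition of opinions, without regard to who is right, prevent the lock-in? And does it matter whether opinions travel whole or in pieces?

We divide a player's evaluations of each action into *topics*. A topic may be as broad as "what this action pays" or as narrow as "what this action pays in a boom." She makes decisions at rate one. On each topic, at rate $r$, she adopts the opinion of a randomly drawn member of her population. Hearsay spreads pessimism exactly as readily as optimism, so one might expect it to have no effect.

The answer depends on a single number. Imagine a player who is forced to choose an action $a$ forever. Call her opinion on a topic *favorable* if some evaluation in it is at least the maximin payoff. Let $\iota$ be the probability of acting out of inertia. The *index* of $a$ is

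$$I(a)=\iota+\sum_{\text{topics of }a}(\text{long-run probability that her opinion on the topic is favorable}).$$

Consider a continuum of players with finitely many possible opinions, facing a recurrent decision problem. Theorem 1 shows that, without experimentation, a non-maximin action dies out at every rate of hearsay if $I(a)<1$. The same holds if $I(a)=1$ and $\iota>0$. Theorem 2 shows that if $(1-1/r)I(a)>1$, the action keeps a positive share in steady states as experimentation vanishes. The index does not depend on how players forecast signals, and it depends on the other actions only through the maximin payoff.

For games with positive inertia and some randomizing opponents, Theorem 3 reverses the triviality result. Suppose that players experiment or start with correct opinions. If the monitoring error is $\varepsilon$, then in the long run all but a proportion $O(\varepsilon(1+1/r))$ of them perceive their objective payoff functions exactly.

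Section 2 explains the index by an example. Section 3 treats single-person decision problems, and Section 4 treats games. Section 5 computes several examples. Section 6 discusses the limits of the results, and Section 7 relates them to earlier work.

## 2. Passing On Opinions: An Example

Consider Matsushima's manager, whose payoffs are given in Figure 1. After each decision she observes a signal $B$ or $R$, which indicates a boom or a recession with a small probability of error.

| | boom (probability $p$) | recession (probability $1-p$) |
|---|---|---|
| risky | $100$ | $-100$ |
| safe | $0$ | $0$ |

*Figure 1: The Objective Payoff Function*

Suppose that she evaluates the risky project under each signal by the last payoff it gave her under that signal. Let $\alpha_B$ and $\alpha_R$ be the conditional probabilities of a boom given the two signals. We look for a steady state in which some managers take the risk. The discussion in this section is informal.

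**CASE 1:** There is no inertia, and a listener copies both evaluations from the same speaker. Hearsay then does not change the number of managers whose evaluations are both $-100$. Experience can only increase this number, and it does so as long as anyone takes the risk. The risky project disappears.

**CASE 2:** There is no inertia, and the two evaluations are copied separately. Hearsay does not change the number of favorable evaluations under signal $B$. In a steady state, therefore, experience cannot change it either. It follows that, among the managers who are about to take the risk, the proportion with a favorable evaluation under $B$ is exactly $\alpha_B$. The same holds for $R$. Each of these managers has at least one favorable evaluation, so we need

$$\alpha_B+\alpha_R\ge 1.$$

Conversely, suppose that this inequality is strict. Then a fixed proportion $\alpha_B+\alpha_R-1$ of the risk takers have two favorable evaluations. But if favorable evaluations are rare and hearsay shuffles them well, having two is much rarer than having one. So risk taking cannot settle at a very small positive level.

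**CASE 3:** Managers repeat their last decision with probability $\iota$. A proportion $\iota$ of the risk takers now need no favorable evaluation, and the requirement becomes

$$\iota+\alpha_B+\alpha_R\ge1.$$

Thus hearsay creates no reasons for taking the risk. It redistributes them, from managers who have more than one to managers who have none.

## 3. The Survival of Non-Maximin Actions

Let $A$, $\Omega$ and $\Phi$ be finite sets of actions, states and signals. When a player chooses $a$, a pair $(\omega,\phi)$ is drawn afresh with probability $p(\omega|a)q(\phi|a,\omega)$. She observes the signal $\phi$ and the payoff $u(a,\omega)$. Put

$$\underline u(a)=\min_\omega u(a,\omega),\qquad \underline u=\max_a\underline u(a).$$

An action is *maximin* if $\underline u(a)=\underline u$.

For each action $a$ there are a finite set $Z_a$ of *opinions* and an evaluation map $v_a:Z_a\to\mathbb R$. A revision rule turns an opinion $z$ and a payoff $w\in u(a,\Omega)$ into a new opinion $z\circ w$. A player holds an opinion $z(a,\phi)\in Z_a$ for every pair $(a,\phi)$, and we write $v(a,\phi)=v_a(z(a,\phi))$. We require the following versions of Matsushima's conditions.

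**Condition 1 (Positive Lower Bound):** There is $\zeta>0$ such that $p(\omega|a)q(\phi|a,\omega)\ge\zeta$ for all $a,\omega,\phi$.

**Condition 2 (Minimal Evaluation):** $v_a(z)\ge\underline u(a)$ for all $a$ and all $z\in Z_a$.

**Condition 3 (Independence of Irrelevant Experiences):** After choosing $a$ and observing $w$ and $\phi$, the player replaces $z(a,\phi)$ by $z(a,\phi)\circ w$ and keeps her other opinions.

**Condition 4 (Uniform Adaptation):** There is an integer $s\ge1$ with two properties. First, $s$ successive revisions with the same payoff $w$ lead from every opinion in $Z_a$ to the same opinion $z_a[w]$, and $v_a(z_a[w])=w$. Second, the player's forecast $\delta\in\Delta(\Phi)$ is a function of her last $s$ signals and is supported on them.

For example, an opinion may simply be an evaluation on a finite grid containing the payoffs, which moves toward the latest payoff.

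A *maximizer* is an action with the highest value of $\sum_\phi\delta(\phi)v(a,\phi)$. Fix $\iota\in[0,1)$ and let $\eta\in[0,(1-\iota)/2]$. At each decision the player repeats her last action with probability $\iota$, and experiments uniformly on $A$ with probability $\eta$. Otherwise she chooses uniformly among the maximizers. With $\iota>0$ and $\eta=0$, these procedures form a finite-state subclass of Matsushima's.

Fix a partition $\mathcal P$ of $\Phi$. A *topic* is a pair $(a,B)$ with $B\in\mathcal P$, and the opinion on it is $(z(a,\phi))_{\phi\in B}$. There are $J=|A||\mathcal P|$ topics. Time is continuous and there is a unit mass of players. Each player decides at Poisson rate one. Independently, on each topic at rate $r\ge0$, she adopts the opinion of a randomly drawn player.

Formally, a player's state $x$ consists of her opinions, her last action $b$, and her last $s$ signals. Let $P$ be the transition matrix of one decision. For a distribution $\mu$ of states and a topic $j$, let $\mu^j$ be the product of the marginal of $\mu$ on topic $j$ and its marginal on all other coordinates. The population evolves according to

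$$\dot\mu=\mu P-\mu+r\sum_j(\mu^j-\mu).\tag{1}$$

The right side is polynomial and preserves the simplex, so each initial distribution determines a unique *path*. A *steady state* is a constant path. Along a path, $\mu_t$ is also the law of a single player who decides and listens at the stated rates, because both solve the same linear forward equation. We write $\langle F\rangle$ for the mean of a function $F$ under $\mu_t$.

Consider a player who always chooses $a$ and hears nothing. Her opinion on $(a,B)$ is a finite Markov chain, with transition matrix $K_{a,B}$. The state in which every coordinate is $z_a[\underline u(a)]$ is reachable from every state. Hence there is a unique stationary distribution.

**Definition 1:** An opinion on $(a,B)$ is *favorable* if $v(a,\phi)\ge\underline u$ for some $\phi\in B$. Let $\pi_{a,B}$ be the stationary probability of a favorable opinion under $K_{a,B}$. The *index* of $a$ is

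$$I(a)=\iota+\sum_{B\in\mathcal P}\pi_{a,B}.$$

**Definition 2:** A player is *locked* if her last action is maximin and $v(a,\phi)<\underline u$ for every non-maximin $a$ and every $\phi$.

Let $d_a(x)$ be the probability of choosing $a$ in state $x$, and let $k_a(x)$ be the number of topics of $a$ on which the opinion is favorable. Define

$$y_a=\langle d_a\rangle,\qquad h_a=\langle 1_{\{b=a\}}\rangle,\qquad f_a=\langle k_a\rangle .$$

Thus $y_a$ is the current share of action $a$, and $\dot h_a=y_a-h_a$. Conditions 1 through 4 are assumed throughout.

**Theorem 1:** *Let $a$ be a non-maximin action. Suppose that $I(a)<1$, or that $I(a)=1$ and $\iota>0$. For every $r\ge0$ there is $C$ such that, for every $\eta$, every path and every $T$,*

$$\int_0^Ty_a(t)\,dt\le C(1+\eta T).$$

*If $\eta=0$, then $y_a(t)$, $h_a(t)$ and $f_a(t)$ converge to zero. If $I(a)<1$, then $C$ can be chosen independently of $r$.*

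**Theorem 2:** *Let $r>0$. There is $c>0$, independent of $\eta$, such that the following hold for every non-maximin action $a$ with $(1-1/r)I(a)>1$.*

*(i) Every path with $\int_0^\infty y_a\,dt=\infty$ satisfies $\limsup_t y_a(t)\ge c$. In particular, if $\eta>0$, this holds for every path, and every steady state has $y_a\ge c$.*

*(ii) For every $\eta$, including $\eta=0$, there is a steady state in which $y_a\ge c$ for all these actions simultaneously.*

*(iii) Suppose that $s=1$, that every topic consists of one signal, and that $r\ge2$. Then every path with $f_a(0)>0$ satisfies $\limsup_t y_a(t)\ge c$, even if $\eta=0$.*

Theorem 1 and Theorem 2(ii) give the following characterization.

**Corollary:** *Let $\iota>0$ and $\eta=0$. The share of a non-maximin action $a$ converges to zero for every $r$ and every initial distribution if and only if $I(a)\le1$.*

At small rates of hearsay, Matsushima's conclusion holds whatever the indices are.

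**Proposition 1:** *There are $r_0>0$ and $C$ such that, for all $r\le r_0$ and all $\eta$, the mass $U(t)$ of unlocked players satisfies $\limsup_tU(t)\le C\eta$ on every path. This remains true if $p$ varies over time subject to Condition 1.*

The proofs rest on two lemmas. The first adapts Matsushima's construction of unlucky histories. The second turns the counting argument of Section 2 into an identity that holds along every path. Theorem 1 follows because a term in this identity is nonnegative. Theorem 2 follows because hearsay makes that term small when favorable opinions are rare.

**Lemma 1:** *For every $\bar r$ there is $\gamma\in(0,1)$ such that, for all $r\le\bar r$, all $\eta$ and all $t$:*

*(a) $y_a(t+1)\ge\gamma f_a(t)$ for every action $a$;*

*(b) from any state at time $t$, a player is locked at time $t+1$ with probability at least $\gamma$.*

*This remains true if $p$ varies over time subject to Condition 1.*

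**Proof of Lemma 1:** A *script* prescribes an action, a state and a signal for each of finitely many successive decisions. Suppose that its length is at most $L$, and that each prescribed action has probability at least $\psi$ when its turn comes. Then the probability that, during $[t,t+1]$, the player hears nothing and her decisions are exactly those of the script is at least

$$e^{-1-\bar rJ}(\psi\zeta)^L/L!.\tag{2}$$

For scripts that prescribe only maximizers we may take $\psi=(1-\iota)/(2|A|)$.

(a) Suppose that $v(a,\phi)\ge\underline u$. As long as $a$ is not a maximizer, prescribe a maximizer $a'$, the signal $\phi$, and a state giving the payoff $\underline u(a')$. This leaves $v(a,\phi)$ unchanged. After $s$ decisions the forecast is concentrated on $\phi$. From then on, each prescribed action satisfies

$$v(a',\phi)>v(a,\phi)\ge\underline u\ge\underline u(a').$$

By Condition 4, this can happen at most $s$ times for each $a'$. So $a$ becomes a maximizer within $s|A|$ decisions, and then $d_a\ge\psi$. The mass of players with $k_a\ge1$ is at least $f_a/|\mathcal P|$, so (2) gives the claim.

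(b) Treat the signals one at a time. While treating $\phi$, prescribe that signal and the minimal payoff of whichever action is chosen. Begin with $s$ maximizing choices, so that the forecast is concentrated on $\phi$.

Suppose that some non-maximin $a$ still has $v(a,\phi)\ge\underline u$. Then there is a maximizer $a'$ with $v(a',\phi)>\underline u(a')$: take $a$ if it is a maximizer, and any maximizer otherwise. Prescribe $a'$ and repeat. By Condition 4 this stops within $s|A|$ decisions.

Later signals do not affect the opinions for $\phi$. When all signals have been treated, every maximizer is maximin by Condition 2. One more maximizing choice leaves the player locked. Apply (2). **Q.E.D.**

For the next lemma and the two theorems, fix a non-maximin action $a$ and omit it from the notation. Write $\Pi=\sum_B\pi_B$ and $\eta'=\eta/|A|$. Let $\chi_B$ be the indicator of a favorable opinion on $(a,B)$, so that $k=\sum_B\chi_B$. Decompose

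$$d=\iota1_{\{b=a\}}+\eta'+d^*,$$

where $d^*\le1-\iota$ is the probability of choosing $a$ as a maximizer. Put

$$S=\langle dk\rangle,\qquad H=\langle1_{\{b=a\}}k\rangle.$$

**Lemma 2:** *There is a function $g$ of the state, independent of $r$ and $\eta$, such that*

$$\frac{d}{dt}\langle g\rangle=\Pi y-S.\tag{3}$$

*The quantity $W=\langle g\rangle+\iota h$ satisfies*

$$\dot W=(I-1)y-R+\eta',\qquad R=\langle d^*(k-1)\rangle+\iota H+\eta'f,\tag{4}$$

*and each of the three terms of $R$ is nonnegative.*

**Proof of Lemma 2:** The chain $K_B$ has a single recurrent class. Hence the range of $K_B-\mathrm{Id}$ consists of all functions with stationary mean zero. We can therefore solve the Poisson equation

$$K_Bg_B-g_B=\pi_B-\chi_B.$$

Let $g=\sum_Bg_B$. Hearsay preserves the marginal distribution on each topic, so it does not affect $\langle g\rangle$. A decision moves the opinion on $(a,B)$ according to $K_B$ if $a$ is chosen, and leaves it unchanged otherwise. Thus the derivative of $\langle g\rangle$ is $\langle d(\Pi-k)\rangle$, which is (3).

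By the decomposition of $d$,

$$S=R+\langle d^*\rangle=R+y-\iota h-\eta'.$$

Substituting this in (3) and adding $\iota\dot h=\iota(y-h)$ gives (4).

Finally, a maximin action has subjective expected payoff at least $\underline u$ by Condition 2. So $a$ can be a maximizer only if $k\ge1$, and hence $d^*(k-1)\ge0$. **Q.E.D.**

**Proof of Theorem 1:** The values of $W$ lie in an interval of some length $C_0$ that is independent of $r$ and $\eta$. Integrating (4) gives

$$(1-I)\int_0^Ty\,dt+\iota\int_0^TH\,dt\le C_0+\eta T.\tag{5}$$

This proves the bound when $I<1$.

Suppose that $I=1$ and $\iota>0$. Since $\iota<1$, some $\pi_B$ is positive. A favorable opinion on $(a,B)$ is then reachable under $K_B$ from every opinion, in a bounded number of steps. A player whose last action is $a$ can take these steps by inertia. By (2) with $\psi=\iota$, there is $\gamma'>0$, independent of $\eta$, such that $H(t+1)\ge\gamma'h(t)$. Hence

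$$\int_0^Ty\,dt\le1+\int_0^Th\,dt\le1+\frac{C_0+\eta(T+1)}{\iota\gamma'},$$

which is a bound of the required form.

If $\eta=0$, then $y$ is integrable on $[0,\infty)$. So is $h$, because $\dot h=y-h$, and so is $f$, by Lemma 1(a). These functions are nonnegative and have bounded derivatives. They therefore converge to zero. **Q.E.D.**

**Proof of Theorem 2:** Since $A$ is finite, it suffices to find a constant $c$ for each action and take the smallest. Put

$$\Delta=(1-1/r)I-1>0,\qquad Q=\langle k(k-1)/2\rangle.$$

Because $k-1\le k(k-1)/2$ for integers $k\ge1$,

$$R\le(1-\iota)Q+\iota H+\eta'f.\tag{6}$$

A decision changes $k$ only if $a$ is chosen, and then it raises $k$ by at most one. Decisions therefore contribute at most $S$ to $\dot Q$, and at most $S+y$ to $\dot H$. For $B\ne B'$, hearsay contributes

$$2r\big(\langle\chi_B\rangle\langle\chi_{B'}\rangle-\langle\chi_B\chi_{B'}\rangle\big)$$

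to the derivative of $\langle\chi_B\chi_{B'}\rangle$. It contributes $r(hf-H)$ to $\dot H$. Summing over unordered pairs $\{B,B'\}$, we obtain

$$\dot Q\le S+rf^2-2rQ,\qquad \dot H\le S+y+rhf-rH.\tag{7}$$

Define the bounded quantity

$$\Lambda=W-\frac{1+\iota}{2r}\langle g\rangle-\frac{1-\iota}{2r}Q-\frac{\iota}{r}H.$$

Differentiate it using (3), (4) and (7). The terms in $S$ cancel, and (6) gives

$$\dot\Lambda\ge\Big(I-1-\frac{(1+\iota)\Pi/2+\iota}{r}\Big)y-\frac{1-\iota}2f^2-(\iota h+\eta')f.$$

Since $(1+\iota)\Pi/2+\iota\le I$ and $\iota h+\eta'\le y$, it follows that

$$\dot\Lambda\ge\Delta y-f\,(y+f/2).\tag{8}$$

Take $\gamma$ from Lemma 1. Define $c_1$ by $c_1(1+1/(2\gamma))=\Delta/2$, and put $c=\gamma c_1$. Suppose that $f(t)\le c_1$ for all $t\ge t_0$. Lemma 1(a) gives

$$\int_{t_0}^Tf\,dt\le\gamma^{-1}\int_{t_0}^{T+1}y\,dt.$$

Integrating (8), we obtain

$$\Lambda(T)-\Lambda(t_0)\ge\frac\Delta2\int_{t_0}^Ty\,dt-\frac{c_1}{2\gamma}\int_T^{T+1}y\,dt.\tag{9}$$

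(i) If $\int_0^\infty y\,dt=\infty$, then (9) contradicts the boundedness of $\Lambda$. Hence $f(t)>c_1$ at arbitrarily late times $t$, and $y(t+1)\ge c$ for those $t$. If $\eta>0$, the integral is infinite because $y\ge\eta'$.

(ii) The steady states are the fixed points of the continuous map

$$\mu\mapsto\frac{\mu P+r\sum_j\mu^j}{1+rJ}$$

of the simplex into itself. One exists by Brouwer's theorem, and for $\eta>0$ it has the required property by (i). The map and the shares $y_a$ are continuous in $(\mu,\eta)$. A limit point of these steady states as $\eta\to0$ therefore settles the case $\eta=0$.

(iii) Let $q_\phi$ be the total probability of signal $\phi$ after action $a$. Since $s=1$, we may take $g=\sum_\phi\chi_{\{\phi\}}/q_\phi$ in Lemma 2. The Cauchy–Schwarz inequality gives $g\ge k^2$. For $r\ge2$, the quantity $\Lambda$ is then the mean of a function that is at least

$$k^2\Big(1-\frac{1+\iota}4-\frac{1-\iota}8-\frac\iota2\Big)=\frac58(1-\iota)k^2\ge0.$$

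This function vanishes when $k=0$ and $b\ne a$.

Suppose that $y$ were integrable. As in the proof of Theorem 1, $y$, $h$ and $f$ would tend to zero, and so would $\Lambda$. For large $t_0$, letting $T\to\infty$ in (9) would give

$$0\ge-\Lambda(t_0)\ge\frac\Delta2\int_{t_0}^\infty y\,dt.$$

But hearsay preserves $f$, so $\dot f\ge-f$ and $f$ stays positive. By Lemma 1(a) the last integral is positive, a contradiction. Thus (i) applies. **Q.E.D.**

**Proof of Proposition 1:** Take $\gamma$ from Lemma 1 with $\bar r=1/J$, and put $r_0=\gamma/(6J)$. A locked player becomes unlocked only by experimenting or by listening to an unlocked player. This happens at rate at most $\eta+rJU$. Hence $\dot U\le\eta+U$, so $U(\tau)\le3(U(t)+\eta)$ for $\tau\in[t,t+1]$. Together with Lemma 1(b), this gives

$$U(t+1)\le(1-\gamma)U(t)+3rJ\,U(t)+4\eta\le(1-\gamma/2)U(t)+4\eta.$$

Therefore $\limsup_tU(t)\le8\eta/\gamma$. **Q.E.D.**

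**Remark:** Theorem 2 requires $r>I/(I-1)$. The order $1/(I-1)$ cannot be improved in general. Let there be one signal, and let $s=1$ and $\eta=0$. Then $R=\iota H$ and $\dot H\ge\Pi y-(1+r)H$. By (4),

$$\frac d{dt}\Big(W-\frac{\iota H}{1+r}\Big)\le\Big(I-1-\frac{\iota\Pi}{1+r}\Big)y.$$

So the action dies out whenever $(1+r)(I-1)<\iota\Pi$.

## 4. Subjective Games and Objective Games

Let $G=(N,(A_i,u_i)_{i\in N})$ be a finite game with $n\ge2$ players, and let $M=\prod_i|A_i|$. There is one population for each role, and hearsay takes place within populations. Each population uses a procedure of the kind described in Section 3, with common parameters $s$, $\iota$, $\eta$ and $r$.

For role $i$, states and signals are profiles of the opponents' actions, so that $\Omega_i=\Phi_i=A_{-i}$. Every signal has positive probability after every action profile. The signal is correct with probability at least $1-\varepsilon$, where $\varepsilon\le1/2$. A player's *subjective payoff function* is her table $v(a_i,a_{-i})$.

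The environment is now endogenous. At a decision at time $t$, the opponents' actions are drawn independently. With probability $\kappa>0$, the opponent in role $j$ chooses uniformly at random. Otherwise she follows the current action shares of population $j$. Every state then has probability at least

$$p_0=\min_i\kappa^{n-1}/|A_{-i}|.$$

The populations evolve according to the resulting coupled equations (1).

Proposition 1 applies to each population. Suppose that maximin actions are unique and that the monitoring probabilities are fixed. For small $r$, all but a proportion $O(\eta)$ of the players then come to hold the payoff functions of a trivial game. This happens even if they start with *correct opinions*, that is, with $z(a_i,a_{-i})=z_{a_i}[u_i(a_i,a_{-i})]$ for all profiles. Fixing $r$ and letting $\varepsilon$ become small has the opposite effect.

**Definition 3:** Put $A_i^0=A_i$, and let $A_i^{l+1}$ be the set of best replies in $G$ to distributions on $A^l_{-i}$. An action is *rationalizable* (with correlated beliefs) if it belongs to $A_i^l$ for every $l$.

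**Theorem 3:** *Let $\iota>0$ and $r>0$, and put*

$$\beta=\frac{6Ms^2}{\iota p_0}\Big(1+\frac1r\Big)\varepsilon.$$

*Let $m_i(t)$ be the mass of players in role $i$ whose subjective payoff function differs from $u_i$.*

*(i) If $\eta>0$, then $\limsup_tm_i(t)\le\beta$ from every initial condition.*

*(ii) If all players start with correct opinions, then $m_i(t)\le\beta$ for all $t$, even if $\eta=0$.*

*(iii) In both cases, the upper limit of the share of non-rationalizable actions in each population is at most $C(\kappa+\eta+\beta)$. Here $C$ depends only on $n$, the numbers of actions, $s$ and $\iota$.*

The idea of the proof is that hearsay carries a wrong opinion to a player who has just used the action, and inertia makes her test it. The rate of correction and the rate of new errors are both proportional to the use of the action. This is why $\beta$ does not depend on $\eta$.

**Proof of Theorem 3:** Fix a role $i$, an action $a\in A_i$ and a profile $\phi\in A_{-i}$. Put $w=u_i(a,\phi)$ and $z^*=z_a[w]$. Revising an opinion $s+1$ times with $w$ gives both $z^*\circ w$ and $z^*$. Hence $z^*\circ w=z^*$.

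Let $D\in\{0,\dots,s\}$ be the least number of successive revisions with $w$ that turn the player's opinion $z(a,\phi)$ into $z^*$. Put

$$\xi=1_{\{D>0\}},\qquad E=\langle1_{\{b=a\}}\xi\rangle,\qquad y=y_a,\qquad h=h_a.$$

Suppose that the player chooses $a$. With probability at least $p_0/2$, both the state and the signal are $\phi$. In this event $D$ falls by one if it is positive, and stays at zero otherwise. With probability at most $\varepsilon$, the signal is $\phi$ and the state is not. In this event $D$ rises by at most $s$. No other experience changes $D$, and hearsay preserves $\langle D\rangle$. Since $d_a\ge\iota1_{\{b=a\}}$,

$$\frac d{dt}\langle D\rangle\le-\frac{\iota p_0}2E+s\varepsilon y.$$

Decisions contribute at least $-E$ to $\dot E$. Hearsay on the topic containing $(a,\phi)$ contributes $r(h\langle\xi\rangle-E)$, and other topics contribute nothing. Thus

$$\dot E\ge rh\langle\xi\rangle-(1+r)E.$$

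Put $\theta=\iota p_0/(2(1+r))\le1/2$, and define

$$V=\langle D\rangle-\theta E+s\varepsilon(1-h).$$

The last two inequalities, $\dot h=y-h$ and $E\le\langle\xi\rangle$ give

$$\dot V\le h\,\big(s\varepsilon-\theta r\langle\xi\rangle\big),\qquad \tfrac12\langle\xi\rangle\le V\le s\langle\xi\rangle+s\varepsilon.$$

Let $\bar V=s\varepsilon+s^2\varepsilon/(\theta r)$. Then $\dot V\le-(\theta r/s)\,h\,(V-\bar V)$, and so

$$V(t)-\bar V\le\big(V(0)-\bar V\big)\exp\Big(-\frac{\theta r}s\int_0^th\,d\tau\Big).$$

If $\eta>0$, the integral diverges, because $\int_0^th\,d\tau\ge\int_0^ty\,d\tau-1$. Hence $\limsup_t\langle\xi\rangle\le2\bar V$. If the initial opinions are correct, then $V(0)\le s\varepsilon\le\bar V$. Hence $\langle\xi\rangle\le2\bar V$ at all times. Since $2\bar V\le\beta/M$, summing over the $M$ pairs $(a,\phi)$ proves (i) and (ii).

For (iii), let $e_l$ be the largest, over $i$, of the upper limits of the share of actions outside $A_i^l$. Then $e_0=0$. The probability that a new signal lies outside $A^l_{-i}$ has upper limit at most

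$$\nu_l=\varepsilon+(n-1)(\kappa+e_l).$$

Denote this probability by $x_0(t)$. Let $x_j(t)$ be the mass of players in role $i$ whose $j$-th latest signal lies outside $A^l_{-i}$. Then $\dot x_j=x_{j-1}-x_j$, so $\limsup_tx_j\le\nu_l$ for $j=1,\dots,s$.

Consider a player whose subjective payoff function is $u_i$ and whose last $s$ signals all lie in $A_{-i}^l$. By Condition 4, all her maximizers lie in $A_i^{l+1}$. Let $\tilde y$ and $\tilde h$ be the sums of $y_a$ and $h_a$ over $a\in A_i\setminus A_i^{l+1}$. It follows that

$$\tilde y\le\iota\tilde h+\eta+m_i+\sum_{j=1}^sx_j.$$

The derivative of $\tilde h$ is $\tilde y-\tilde h$, so $\limsup_t\tilde h\le\limsup_t\tilde y$. Therefore

$$(1-\iota)e_{l+1}\le\eta+\beta+s\nu_l.$$

The sets $A_i^l$ decrease with $l$ and stabilize within $\sum_i|A_i|$ rounds. Since $\varepsilon\le\beta$, iterating the last inequality proves (iii). **Q.E.D.**

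## 5. Several Examples

In the first two examples there is no inertia, so that survival depends entirely on opinions traveling in pieces.

A safe action always pays $x$. A risky action pays $w^+>x$ in a good state, which has a fixed probability $p\in(0,1)$, and $w^-<x$ in a bad state. A binary signal is wrong with probability $\varepsilon\in(0,1/2]$, and each signal is a separate topic. An opinion on the risky action is one of $s+1$ equally spaced evaluations from $w^-$ to $w^+$. It moves one step toward the latest payoff.

Number these evaluations $0,\dots,s$. The favorable ones are those numbered at least

$$\ell=\Big\lceil s\,\frac{x-w^-}{w^+-w^-}\Big\rceil.$$

The posterior odds of the good state under the two signals are

$$o_1=\frac p{1-p}\cdot\frac{1-\varepsilon}\varepsilon,\qquad o_2=\frac p{1-p}\cdot\frac\varepsilon{1-\varepsilon}.$$

Under a signal with odds $o$, detailed balance shows that the stationary probability of evaluation $j$ is proportional to $o^j$. The index of the risky action is therefore

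$$I=F(o_1)+F(o_2),\qquad F(o)=\frac{o^\ell+\dots+o^s}{1+o+\dots+o^s}.$$

**The Manager's Problem:** Let $w^\pm=\pm100$ and $x=0$, and let $s$ be odd. Then $\ell=(s+1)/2$. The function $F$ is strictly increasing and satisfies $F(1/o)=1-F(o)$. So $I-1$ has the sign of $o_1o_2-1$, which is the sign of $p-1/2$. With sufficiently frequent hearsay, a profitable project survives in the sense of Theorem 2. An unprofitable one dies out at every rate of hearsay. This holds for every $\varepsilon$.

**Stag-Hunt Game:** Let "stag" pay $3$ against "stag" and $0$ against "hare," and let "hare" pay $x\in(0,3)$. Hold the opponents' frequency $p$ of "stag" fixed, and let $s$ be even. As $\varepsilon\to0$, $F(o_2)$ is of exact order $\varepsilon^\ell$, and $1-F(o_1)$ is of exact order $\varepsilon^{s+1-\ell}$.

If $x<3/2$, then $\ell\le s/2$, so $I>1$ for small $\varepsilon$. If $x>3/2$, then $\ell\ge s/2+1$, so $I<1$ for small $\varepsilon$. The dividing line is exactly that of risk dominance (Harsanyi and Selten (1988)), whatever $p$ is.

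**Irrelevant Signals:** Return to a general decision problem with $s=1$. Suppose that the signal is independent of the state and that each signal is a topic. Then

$$I(a)=\iota+|\Phi|\Pr\big(u(a,\omega)\ge\underline u\big).$$

Any action that sometimes pays at least the maximin payoff thus has an index above one if players discuss enough irrelevant contingencies separately. In particular, survival need not indicate a high expected payoff.

## 6. Discussions

Splitting a topic never lowers the index, because the probability of a union is at most the sum of the probabilities. At the other extreme, suppose that each action is a single topic and that $\iota=0$. Then every non-maximin action has $I(a)<1$, since its most pessimistic opinion is recurrent and unfavorable. Hearsay can therefore prevent lock-in only by separating opinions from one another, or from the last action.

The continuum matters. In a finite population without experimentation, all players can follow the scripts of Lemma 1(b) during the same unit of time. They then remain locked forever, so lock-in eventually occurs with probability one. Equation (1) corresponds to taking the large-population limit before the long-run limit.

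Even in the continuum, a fully locked population stays locked when $\eta=0$. This is why Theorems 2 and 3 need experimentation or a restriction on the path.

The index determines whether some rate of hearsay can sustain an action. It does not determine the smallest such rate, and for $I>1$ our general results leave open the range from $r_0$ to $I/(I-1)$. Theorem 2 does not assert that paths converge. The boundary case $I=1$ with $\iota=0$ is also not covered.

## 7. Social Learning and Evolution

The closest work is Matsushima (1997), from which we take the learning conditions, the example of Section 2, and the unlucky histories used in Lemma 1. Sarin and Vahid (1999) obtain maximin behavior in a model with one assessment per action. Denrell and March (2001) call the underlying sampling bias the hot stove effect.

Matsushima contrasts his result with Milgrom and Roberts (1991), where adaptive learning under perfect monitoring eliminates serially dominated actions. Theorem 3(iii) shows that, under its assumptions, any positive rate of hearsay restores an approximate version of their conclusion when the monitoring error, experimentation and random play are suitably small.

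It is known that social influence can weaken the hot stove effect. In Denrell and Le Mens (2007), other people's attitudes affect which activities a person samples. Toyokawa and Gaissmaier (2022) show, by models and experiments, that conformist imitation of actions can promote favorable risk taking. In the word-of-mouth models of Ellison and Fudenberg (1995) and Banerjee and Fudenberg (2004), agents learn about others' choices and payoffs. March (1991) transmits beliefs one dimension at a time, through an organizational code that learns from better-informed members. In our model a player copies only an opinion, and communication selects neither for success nor for popularity. We know of no earlier exact criterion for survival under such communication.

Two ideas are borrowed from other fields. On a single topic, hearsay is the mean-field version of the voter model of Holley and Liggett (1975). Across topics, it has the form of the recombination equation of population genetics; see Baake and Baake (2003). The idea that reshuffling can halt an otherwise irreversible deterioration goes back to Muller (1964) and Felsenstein (1974). Their deterioration comes from drift in a finite population, whereas ours comes from the fact that a pessimist stops collecting evidence.

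## References

Baake, M. and E. Baake (2003): "An Exactly Solved Model for Mutation, Recombination and Selection," *Canadian Journal of Mathematics* 55, 3–41.

Banerjee, A. and D. Fudenberg (2004): "Word-of-Mouth Learning," *Games and Economic Behavior* 46, 1–22.

Denrell, J. and G. Le Mens (2007): "Interdependent Sampling and Social Influence," *Psychological Review* 114, 398–422.

Denrell, J. and J. G. March (2001): "Adaptation as Information Restriction: The Hot Stove Effect," *Organization Science* 12, 523–538.

Ellison, G. and D. Fudenberg (1995): "Word-of-Mouth Communication and Social Learning," *Quarterly Journal of Economics* 110, 93–125.

Felsenstein, J. (1974): "The Evolutionary Advantage of Recombination," *Genetics* 78, 737–756.

Harsanyi, J. C. and R. Selten (1988): *A General Theory of Equilibrium Selection in Games*, MIT Press.

Holley, R. A. and T. M. Liggett (1975): "Ergodic Theorems for Weakly Interacting Infinite Systems and the Voter Model," *Annals of Probability* 3, 643–663.

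March, J. G. (1991): "Exploration and Exploitation in Organizational Learning," *Organization Science* 2, 71–87.

Matsushima, H. (1997): "Procedural Rationality and Inductive Learning I: Towards a Theory of Subjective Games," Discussion Paper, University of Tokyo.

Milgrom, P. and J. Roberts (1991): "Adaptive and Sophisticated Learning in Normal Form Games," *Games and Economic Behavior* 3, 82–100.

Muller, H. J. (1964): "The Relation of Recombination to Mutational Advance," *Mutation Research* 1, 2–9.

Sarin, R. and F. Vahid (1999): "Payoff Assessments without Probabilities: A Simple Dynamic Model of Choice," *Games and Economic Behavior* 28, 294–309.

Toyokawa, W. and W. Gaissmaier (2022): "Conformist Social Learning Leads to Self-Organised Prevention against Adverse Bias in Risky Decision Making," *eLife* 11, e75308.
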